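\documentclass[11pt,letterpaper]{article}
\usepackage{amssymb,amsmath,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\ang}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{D_{KL}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

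\begin{document}

\title{The Cost of Moving Neurons: Minimax Dynamic Regret for Mean-Field Networks in Diffusion Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how small the dynamic regret of a mean-field two-layer network can be on a diffusion data stream, over all learning rules with a given budget of Wasserstein kinetic energy. Let $q$ be the squared size of the data coefficients divided by the budget, and let $\beta\le1$ be the temperature. The minimax regret per unit time has order $\min\{1,q^{1/3},\sqrt{q/\beta}\}$ until $q$ is exponentially small in $1/\beta$, and is $qe^{\Theta(1/\beta)}$ afterwards. For $\beta\ge1$, it has order $\min\{1/\beta,q/\beta^2\}$. The bounds are dimension-free, and the lower bounds hold even with knowledge of the future. Noisy gradient descent is optimal at high temperature, but can lose an exponential factor at low temperature. For a fixed stream whose zero-temperature optimizer mixes two neurons, we also find the exact leading constant. The fractional exponents arise because carrying neurons over a barrier acts as a proportional transaction cost.
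\\[2ex]
\noindent\textbf{Keywords}: Online learning, minimax lower bounds, mean-field neural networks, kinetic energy, singular control.
\\[2ex]
\noindent\textbf{Mathematics Subject Classification:} 60H30, 49Q22, 93E20, 68T07.
\end{abstract}

\section{Introduction}

A model deployed on a data stream has to keep changing. It may be retrained at fixed dates, or updated continuously by gradient steps. In either case, one would like to know how much accuracy a given amount of change can buy, and whether the update rule in use comes close to that limit.

\citet{BHZ} studied continuous updating of mean-field two-layer networks, with data generated by an It\^o process whose drift and covariance have size at most $\eps$. When the temperature $\beta$ is high, their Theorem 4.13 bounds the dynamic regret of noisy gradient descent by $C+C(\eps^2+\eps/\beta)T$. They asked whether the restriction on the temperature can be relaxed, and whether there are non-trivial lower bounds.

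A lower bound for all learners cannot rest on non-anticipativeness alone, since the instantaneous optimizer is itself adapted and has zero regret. Gradient descent differs from this benchmark in how it moves. The optimizer typically inherits the roughness of Brownian motion, whereas the gradient flow spends only $O(\eps)$ kinetic energy per unit time in the Wasserstein space. We therefore give the learner a budget $v^2$ of kinetic energy per unit time and impose no other restriction. The order of the optimal regret depends only on $\beta$ and $q=\eps^2/v^2$, as Table \ref{tab:rates} shows.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Temperature & Range of $q$ & Minimax regret per unit time\\
\midrule
$0\le\beta\le1$ & $q\ge\beta^3$ & $\min\{1,q^{1/3}\}$\\
$0<\beta\le1$ & $e^{-1/(4\beta)}\le q\le\beta^3$ & $\sqrt{q/\beta}$\\
$0<\beta\le1$ & $q\le e^{-1/(4\beta)}$ & $q\,e^{\Theta(1/\beta)}$\\
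$\beta\ge1$ & $q>0$ & $\min\{1/\beta,\,q/\beta^2\}$\\
\bottomrule
\end{tabular}
\caption{Rates up to factors independent of $\beta$, $\eps$, $v$ and the dimensions.}\label{tab:rates}
\end{table}

We prove four results.
\begin{itemize}
\item[(1)] Theorem \ref{thm:lower} gives the lower bounds in Table \ref{tab:rates}. They apply to every learner within the budget, even one that knows the whole data path. The hard instances use a Gaussian or a hyperbolic tangent neuron with one parameter. At the budget $v^2\asymp\eps$ of the gradient flow, a regret bound $C(\beta)\eps T$ is therefore impossible unless $C(\beta)$ is exponential in $1/\beta$, and no bound that is uniform in $\beta$ can beat $\eps^{1/3}T$.

\item[(2)] Theorem \ref{thm:upper} attains these rates for every bounded smooth feature map, in every dimension and at every temperature. The learner retrains at equally spaced dates and then transports its neurons to the new optimizer.

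\item[(3)] Proposition \ref{prop:flow} compares noisy gradient descent with the optimum. At high temperature it is minimax optimal at its own budget, and the term $\eps T/\beta$ in the bound of \citet{BHZ} cannot be improved. At low temperature it can have regret $cT$, at every width, when the minimax regret per unit time is exponentially small in $1/\beta$.

\item[(4)] Theorem \ref{thm:exact} shows that a fractional exponent also occurs on fixed instances. If the zero-temperature optimizer mixes two neurons and the response diffuses, the optimal regret with total energy $K$ is asymptotic to an explicit constant times $K^{-1/2}$.
\end{itemize}

The following calculation explains the fractional exponents. Suppose a fraction $m$ of the neurons crosses a barrier in time $\delta$. The crossing uses energy of order $m/\delta$. It also causes regret of order $m\delta$, because the neurons are badly placed while they travel. Both quantities are linear in $m$. Thus a quadratic price for speed becomes a proportional price for reallocating neurons, although the loss is convex in the measure.

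The closest earlier work is \citet{BHZ}, which builds on the mean-field theory of \citet{MMN} and \citet{CB}. \citet{Guo} related transport cost to upper bounds on static regret under displacement convexity. In Euclidean online convex optimization, \citet{BGZ} obtained minimax dynamic regret by periodic restarting, and \citet{Patel} studied when a budget on the distance traveled rules out sublinear dynamic regret. \citet{EB} solved a tracking problem in the Wasserstein space with a constant target. For tracking an It\^o process in $\R^d$, \citet{CRT} proved asymptotic lower bounds under prescribed quadratic, proportional or fixed costs. The no-trade band for proportional costs goes back at least to \citet{WW} and \citet{JS}. We use that band in Section \ref{sec:exact}, together with the weighted distance from the theory of phase transitions \citep{Modica,Sternberg}. In our problem the proportional cost is not prescribed. It has to be derived, and the temperature decides at which scales it is present.

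Section \ref{sec:form} sets up the problem and Section \ref{sec:prop} collects estimates on the instantaneous optimizer. Sections \ref{sec:minimax} and \ref{sec:exact} contain the minimax rates and the exact constant. Section \ref{sec:future} lists open questions. The proofs occupy the three appendices.

{\bf Notation}. We write $|\cdot|$ for Euclidean and Frobenius norms, $\ang{\rho,f}=\int f\,d\rho$, and $\KL$ for relative entropy. The space $\cP_2(\R^d)$ of probability measures with finite second moment carries the quadratic Wasserstein distance $\cW_2$. The metric speed of a curve in this space is $|\dot\rho_t|=\lim_{h\to0}\cW_2(\rho_{t+h},\rho_t)/|h|$.

\section{Formulation}\label{sec:form}

\subsection{Data and networks}
The data $Z_t=(X_t,Y_t)\in\R^n\times\R$ start from a deterministic point and satisfy
\[
dX_t=b_1(t)\,dt+\Sigma_1(t)\,dW_t,\qquad dY_t=b_2(t)\,dt+\Sigma_2(t)\,dW_t,
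\]
with coefficients progressively measurable for the filtration of a Brownian motion $W$. A distribution $\rho\in\cP_2(\R^d)$ of neurons predicts $\ang{\rho,\sigma(x,\cdot)}$ at the input $x$.

\begin{assumption}\label{A}
The feature map $\sigma:\R^n\times\R^d\to\R$ is $C^2$. The quantities $|\sigma|$, $|D_x\sigma|$, $|D_\theta\sigma|$, $|D^2_{xx}\sigma|$, $|D^2_{\theta\theta}\sigma|$ and $|Y_t|$ are bounded by $C_0$. For $t\ge0$ and $i=1,2$, we have $\E|b_i(t)|^2\le\eps^2$ and $\E|\Sigma_i\Sigma_i^\top(t)|^2\le\eps^2$.
\end{assumption}

This assumption is in force throughout. It keeps part of Assumptions 3.1 and 3.2 of \citet{BHZ}, where $\eps$ is called $C_{b,\Sigma}$. Our examples satisfy those two assumptions in full.

Given $\lambda>0$, $\beta\ge0$ and $z=(x,y)$, the free energy and its suboptimality gap are
\begin{align*}
F(\rho,z)&=\ang{\rho,\sigma(x,\cdot)}^2-2y\ang{\rho,\sigma(x,\cdot)}+\frac\lambda2\ang{\rho,|\theta|^2}+\beta\int\rho\log\rho,\\
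\Gamma(\rho,z)&=F(\rho,z)-\min F(\cdot,z).
\end{align*}
The entropy term is dropped if $\beta=0$, and is $+\infty$ for measures without a density if $\beta>0$. We set $\gamma_0=\mathcal N(0,\frac\beta\lambda I_d)$ and $\bar\beta=\max\{1,\beta\}$. Unless stated otherwise, $c,C>0$ denote constants that depend only on $\lambda$ and $C_0$.

\subsection{Learners and regret}

\begin{definition}
A learner is a measurable $\cP_2(\R^d)$-valued process $(\rho_t)$ with locally absolutely continuous paths, adapted to the filtration of $Z$, possibly enlarged by independent randomization. Its dynamic regret and kinetic energy are
\[
\cR_D(T)=\E\int_0^T\Gamma(\rho_t,Z_t)\,dt,\qquad \cK(T)=\E\int_0^T|\dot\rho_t|^2\,dt.
\]
It has budget $v^2$ if $\limsup_{T\to\infty}\cK(T)/T\le v^2$. We write $q=\eps^2/v^2$.
\end{definition}

The regret is that of \citet[Definition 2.2]{BHZ}. For neurons with absolutely continuous trajectories, $|\dot\rho_t|^2$ is at most their mean squared velocity. The online gradient flow is the conditional law, given the data, of the solution to
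\begin{equation}\label{eq:flow}
d\theta_t=-\big[\lambda\theta_t+2(\ang{\rho_t,\sigma(X_t,\cdot)}-Y_t)D_\theta\sigma(X_t,\theta_t)\big]dt+\sqrt{2\beta}\,dB_t,\qquad\theta_0\sim\gamma_0,
\end{equation}
where $B$ is an independent Brownian motion. In its version with $N\ge2$ particles, each particle replaces $\ang{\rho_t,\sigma(X_t,\cdot)}$ by the average over the others. We denote the conditional law of the first particle by $\rho^{1,N}_t$.

\section{Properties of the instantaneous optimizer}\label{sec:prop}

We begin with the problem at a frozen data point. For $\beta>0$, the first lemma is contained in \citet[Lemmas 4.9 and 4.10]{BHZ}.

\begin{lemma}\label{lem:gap}
There is a Borel map $z\mapsto\mu^*_z$ such that $\mu^*_z$ minimizes $F(\cdot,z)$. Define
\[
\kappa(z)=2\big(\ang{\mu^*_z,\sigma(x,\cdot)}-y\big),\qquad V_z(\theta)=\frac\lambda2|\theta|^2+\kappa(z)\sigma(x,\theta).
\]
If $\beta>0$, then $\mu^*_z\propto e^{-V_z/\beta}$ and $\Gamma(\rho,z)\ge\beta\KL(\rho\|\mu^*_z)$. If $\beta=0$, then $\mu^*_z$ is carried by the minimizers of $V_z$, and $\Gamma(\rho,z)\ge\ang{\rho,V_z-\min V_z}$.
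\end{lemma}

The next lemma measures how fast an optimizer becomes outdated. The data move by $\sqrt{\eps\tau}$ in time $\tau$, but the loss from using an optimizer of age $\tau$ is only of order $\eps\tau$ on average. This remains true at $\beta=0$, where $\mu^*_z$ can be discontinuous in $z$.

\begin{lemma}\label{lem:stale}
For all data points $z,z'$, we have $\Gamma(\mu^*_z,z')\le C/\bar\beta$. Moreover, there is a nondecreasing function $\Psi$ with $\Psi(T)-\Psi(0)\le C+C\eps T/\bar\beta$ such that
\[
\E\,\Gamma(\mu^*_{Z_s},Z_t)\le\Psi(t)-\Psi(s),\qquad 0\le s\le t.
\]
\end{lemma}

Finally, we bound the distance between an old optimizer and a new one.

\begin{lemma}\label{lem:dist}
For data points $z,z'$, put $G=\Gamma(\mu^*_z,z')$. Then
\[
\cW_2^2(\mu^*_z,\mu^*_{z'})\le
\begin{cases}
C&\text{if }\beta\ge0,\\
C\sqrt{G/\beta}&\text{if }0<\beta\le1,\\
Ce^{C/\beta}G&\text{if }\beta>0.
\end{cases}
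\]
\end{lemma}

The three estimates produce the first three rows of Table \ref{tab:rates}. The last is the Talagrand inequality used by \citet{BHZ}. The middle one has the form of the weighted Pinsker inequality of \citet{BV}, with a constant that does not depend on $d$.

\section{Minimax regret bounds}\label{sec:minimax}

For $A>0$, define the rate
\[
\Lambda_A(q,\beta)=
\begin{cases}
\min\big\{1,\ q^{1/3},\ \sqrt{q/\beta},\ qe^{A/\beta}\big\},&0\le\beta\le1,\\[2pt]
\min\big\{1/\beta,\ q/\beta^2\big\},&\beta>1.
\end{cases}
\]
At $\beta=0$, we read $1/\beta$ as $+\infty$.

\subsection{The lower bound for all learners}

The substitution $\theta\mapsto\sqrt{\lambda/2}\,\theta$ preserves gaps and multiplies energies by a constant, so we describe the examples for $\lambda=2$. The main one is the Gaussian neuron
\begin{equation}\label{eq:rbf}
\sigma(x,\theta)=\exp\big(-(\theta-\varsigma(x))^2\big),\qquad x,\theta\in\R,
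\end{equation}
where $\varsigma$ is smooth, compactly supported, and equal to the identity on $[-1,1]$. We feed it the data
\begin{equation}\label{eq:stream}
X_t=a\sin\big(\sqrt{\eps/a}\,W_t\big),\qquad Y_t=-2,\qquad 0<a\le a_0:=1/100.
\end{equation}
Here $|b_1|\le\eps/2$ and $\Sigma_1^2\le a\eps$. The negative response pushes neurons away from the input, while the penalty pulls them toward the origin. This creates two wells, separated by the interval $J=[-1/2,1/2]$. The sign of the input decides which well is deeper.

Fix a smooth, odd, nondecreasing function $\chi$ that equals $1$ on $[1/2,\infty)$. The number $\ang{\rho,\chi}$ records how the neurons are divided between the wells.

\begin{lemma}\label{lem:rbf}
Consider \eqref{eq:rbf} with $\lambda=2$, $\beta\in[0,1]$, $z=(x,-2)$ and $|x|\le a_0$. Let $\rho\in\cP_2(\R)$.
\begin{enumerate}
\item We have $\rho(J)\le4\Gamma(\rho,z)+Ce^{-1/(4\beta)}$.
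\item If $x\ne0$, then $|\ang{\rho,\chi}+\sgn x|\le2\rho(J)+2(\Gamma(\rho,z)+\beta)/|x|$.
\item There is $\beta_0\in(0,a_0]$ such that $\frac{d}{dx}\ang{\mu^*_z,\chi}\le-c/\beta$ whenever $0<\beta\le\beta_0$ and $|x|\le\beta$.
\end{enumerate}
\end{lemma}

By the last two claims, a learner with small regret must keep changing $\ang{\rho_t,\chi}$. Only neurons in $J$ can change this quantity, and the first claim says that there are few of them. They must therefore move fast, which exhausts the budget.

\begin{theorem}\label{thm:lower}
For each $\lambda>0$, there are $C_0,c>0$ with the following property. For all $n,d\ge1$, $\beta\ge0$ and $\eps,v>0$, there are a feature map and a data process satisfying Assumption \ref{A} on which every learner with budget $v^2$ has
\[
\liminf_{T\to\infty}\frac{\cR_D(T)}{T}\ge c\,\Lambda_{1/4}(q,\beta).
\]
This remains true if learners are not required to be adapted. Up to the scaling by $\sqrt{\lambda/2}$, the feature map is either \eqref{eq:rbf} or $\tanh\theta$, applied to the first coordinates.
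\end{theorem}

\subsection{A matching learner}

Fix a period $\tau>0$ and a travel time $\delta\in(0,\tau]$. Put $t_j=j\tau$ and $\nu_j=\mu^*_{Z_{t_j}}$. The \emph{retrain-and-transport learner} starts at $\nu_0$. During $[t_j,t_j+\delta]$, $j\ge1$, it follows a constant-speed Wasserstein geodesic from $\nu_{j-1}$ to $\nu_j$. At all other times it rests.

\begin{theorem}\label{thm:upper}
For all $\beta\ge0$ and $\eps,v>0$, either the constant learner $\nu_0$ or a retrain-and-transport learner has budget $v^2$ and satisfies
\[
\limsup_{T\to\infty}\frac{\cR_D(T)}{T}\le C\,\Lambda_C(q,\beta).
\]
The choice between the two, and the values of $\tau$ and $\delta$, depend only on $(\lambda,C_0,\beta,\eps,v)$.
\end{theorem}

Together, Theorems \ref{thm:lower} and \ref{thm:upper} give Table \ref{tab:rates} for every $C_0$ large enough to admit the examples. The bounds agree up to constant factors except in the third row, where they differ in the constant inside the exponential. In particular, knowing the future does not improve the order of the minimax regret.

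For $\beta^3\le q\le1$, the learner moves during only a fraction of order $q^{1/3}$ of the time, so that its neurons do not linger on barriers. It solves a frozen problem at each retraining date. Our budget charges for movement and does not charge for this computation.

\subsection{Comparison with the gradient flow}

\begin{proposition}\label{prop:flow}
Let $\beta>0$. Suppose $\sigma$ also satisfies Assumption 3.1 of \citet{BHZ}, on whose constants $c$ and $C$ may now depend.
\begin{enumerate}
\item The gradient flow \eqref{eq:flow} has budget $C\eps$.
\item If $\beta\ge C$, it has budget $C(\eps+\eps^2)/\beta$, and $\limsup_{T\to\infty}\cR_D(T)/T\le C(\eps+\eps^2)/\beta$.
\item Take \eqref{eq:rbf} and \eqref{eq:stream} with $\lambda=2$ and $a=a_0$. If $\beta\le c$ and $\eps\ge e^{-1/(24\beta)}$, then the gradient flow has $\liminf_{T\to\infty}\cR_D(T)/T\ge c$. The same holds for $\rho^{1,N}$, for every $N\ge2$.
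\end{enumerate}
\end{proposition}

For $\eps\le1$, the budget in the second claim gives $q\asymp\eps\beta$, and Theorem \ref{thm:lower} gives the matching lower bound $c\eps/\beta$. In the third claim, take $\eps=e^{-1/(24\beta)}$. At the budget $C\eps$, Theorem \ref{thm:upper} achieves regret $C\sqrt{\eps/\beta}$ per unit time, so the gradient flow loses a factor exponential in $1/\beta$. Its failure is the familiar metastability of a diffusion in a slowly modulated double well \citep{Freidlin}.

\section{The exact constant for two coexisting wells}\label{sec:exact}

We now fix the feature map, the data process and the horizon $T$, and let the energy grow. Let $\beta=0$. Suppose the input is constant, and omit it from $\sigma$.

\begin{assumption}\label{A:wells}
There is $\kappa_0\in\R$ such that
\[
P(\theta)=\frac\lambda2|\theta|^2+\kappa_0\sigma(\theta)-\min_{\vartheta}\Big(\frac\lambda2|\vartheta|^2+\kappa_0\sigma(\vartheta)\Big)
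\]
has exactly two zeros $\theta_-,\theta_+$, and $D^2P$ is positive definite at both. The values $\sigma_\pm=\sigma(\theta_\pm)$ satisfy $\Delta:=\sigma_+-\sigma_->0$. The process $M_t=Y_t+\kappa_0/2$ stays in $[\sigma_-,\sigma_+]$, and $s_t:=|\Sigma_2(t)|>0$ almost everywhere for $dt\otimes d\p$.
\end{assumption}

Completing the square gives
\begin{equation}\label{eq:twowell}
\Gamma(\rho,Z_t)=(\ang{\rho,\sigma}-M_t)^2+\ang{\rho,P}.
\end{equation}
Thus the optimizer is the mixture of $\delta_{\theta_-}$ and $\delta_{\theta_+}$ that predicts $M_t$. This situation arises with a standard activation function.

\begin{lemma}\label{lem:tanh}
For every $\lambda>0$, the neuron $\sigma(\theta)=\tanh(\theta-2)$ satisfies Assumption \ref{A:wells}, for example with $M_t=\frac12(\sigma_++\sigma_-)+\frac\Delta2\sin W_t$.
\end{lemma}

The constant has two ingredients. The first is the cost of crossing the barrier,
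\[
S=\inf\Big\{\int_0^1\sqrt{P(\pi(u))}\,|\pi'(u)|\,du:\ \pi\text{ Lipschitz},\ \pi(0)=\theta_-,\ \pi(1)=\theta_+\Big\}>0.
\]
The second measures how far the prediction can be adjusted without leaving the wells. Let $k$ be the affine function on $[\sigma_-,\sigma_+]$ with
\[
k(\sigma_\pm)=\nabla\sigma(\theta_\pm)^\top D^2P(\theta_\pm)^{-1}\nabla\sigma(\theta_\pm).
\]

\begin{theorem}\label{thm:exact}
Under Assumption \ref{A:wells}, with the infimum taken over all learners,
\[
\lim_{K\to\infty}\sqrt K\inf_{\cK(T)\le K}\cR_D(T)
=\frac{S}{\sqrt3\,\Delta}\left(\E\int_0^T\frac{s_t^{4/3}}{(1+2k(M_t))^{1/3}}\,dt\right)^{3/2}.
\]
\end{theorem}

The nearly optimal learners in the proof tolerate an imbalance of order $K^{-1/4}$ between the wells, and offset part of it by shifting the neurons inside each well. When the imbalance reaches the edge of this band, they send neurons across the barrier in time of order $K^{-3/4}$. Half of their regret comes from the imbalance, and half from neurons in transit.

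\section{Future directions}\label{sec:future}

Several questions remain. First, we have not identified the constant in $e^{\Theta(1/\beta)}$. Second, the lower bound in Theorem \ref{thm:exact} uses adaptedness, and the corresponding constant for anticipating learners would measure the value of lookahead. Third, an exact formula for moving inputs would have to account for jumps of the optimizer, presumably through local times. Finally, we do not know which feature maps allow the low-temperature rates to be reached with local information only.

\appendix

\section{Proofs of Section \ref{sec:prop}}

\begin{proof}[{\bf Proof of Lemma \ref{lem:gap}}]
The first two terms of $F$ are bounded and jointly continuous in $(\rho,z)$ for weak convergence. Up to a constant, the remaining terms equal $\beta\KL(\rho\|\gamma_0)$ if $\beta>0$, and $\frac\lambda2\ang{\rho,|\theta|^2}$ if $\beta=0$. Both have weakly compact sublevel sets. Hence minimizers exist, lie in a fixed compact set, and form a correspondence with closed graph. The Kuratowski--Ryll-Nardzewski theorem gives a Borel selection.

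Let $H(\rho)=\ang{\rho,V_z}+\beta\int\rho\log\rho$. Up to a term independent of $\rho$,
\[
F(\rho,z)=\ang{\rho-\mu^*_z,\sigma(x,\cdot)}^2+H(\rho).
\]
Along $(1-u)\mu^*_z+u\rho$, the square is $O(u^2)$ and $H$ is convex. Therefore $\mu^*_z$ minimizes $H$, and $\Gamma(\rho,z)\ge H(\rho)-\min H$. Both claims follow.
\end{proof}

Since $|\kappa|\le4C_0$, the oscillation of $\kappa\sigma$ is at most $C_1:=8C_0^2$. For $\beta>0$, this gives
\begin{equation}\label{eq:sandwich}
e^{-C_1/\beta}\gamma_0\le\mu^*_z\le e^{C_1/\beta}\gamma_0.
\end{equation}

\begin{proof}[{\bf Proof of Lemma \ref{lem:stale}}]
Let $\varphi$ be a $C^2$ function of $z$, possibly depending on the data up to time $s$, whose gradient and Hessian are bounded by $C$ on $\{|y|\le C_0\}$. It\^o's formula and the inequality $2|\Sigma_1\Sigma_2^\top|\le|\Sigma_1\Sigma_1^\top|+|\Sigma_2\Sigma_2^\top|$ give
\begin{equation}\label{eq:ito}
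|\E[\varphi(Z_t)-\varphi(Z_s)]|\le C\eps(t-s).
\end{equation}

Suppose $\beta\le1$. Applying \eqref{eq:ito} to $F(\mu^*_{Z_s},\cdot)$ proves the stated inequality with
\[
\Psi(t)=C\eps t-\E\min F(\cdot,Z_t).
\]
This function is nondecreasing because $\Gamma\ge0$. The terms of $F$ that depend on $z$ are bounded. Hence $z\mapsto\min F(\cdot,z)$ has bounded oscillation, and $\Gamma(\mu^*_z,z')\le C$.

Suppose $\beta>1$. Write $\mu=\mu^*_z$, $\mu'=\mu^*_{z'}$, $f_z=\sigma(x,\cdot)-y$ and $h=f_{z'}-f_z$. The difference $F(\rho,z')-F(\rho,z)$ equals $\ang{\rho,h}\ang{\rho,f_z+f_{z'}}$ plus a term independent of $\rho$. Thus
\[
G':=\Gamma(\mu,z')+\Gamma(\mu',z)=\ang{\mu-\mu',\tilde h},\qquad
\tilde h=\ang{\mu,f_z+f_{z'}}h+\ang{\mu',h}(f_z+f_{z'}).
\]
We have $\int(\sqrt\mu-\sqrt{\mu'})^2\le\KL(\mu\|\mu')\le G'/\beta$. By the Cauchy--Schwarz inequality and \eqref{eq:sandwich},
\[
G'\le C\sqrt{G'/\beta}\,\|h\|_{L^2(\gamma_0)},\qquad\text{so}\qquad G'\le\frac C\beta\|h\|^2_{L^2(\gamma_0)}\le\frac C\beta.
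\]
For each $\theta$, apply \eqref{eq:ito} to $z\mapsto(f_z(\theta)-f_{Z_s}(\theta))^2$, and integrate against $\gamma_0$. This shows that $\Psi(t)=C\eps t/\beta$ has the required property.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lem:dist}}]
If $\beta=0$, every minimizer of $V_z$ satisfies $\frac\lambda2|\theta|^2\le C_1$, which gives the first bound. Let $\beta>0$. The measure $\gamma_0$ satisfies the logarithmic Sobolev inequality with constant $\lambda/\beta$. By \citet{HS}, $\mu^*_{z'}$ satisfies it with constant $(\lambda/\beta)e^{-C_1/\beta}$. By \citet{OV}, for every $\nu$,
\begin{equation}\label{eq:T2}
\cW_2^2(\nu,\gamma_0)\le\frac{2\beta}{\lambda}\KL(\nu\|\gamma_0),\qquad
\cW_2^2(\nu,\mu^*_{z'})\le\frac{2\beta}{\lambda}e^{C_1/\beta}\KL(\nu\|\mu^*_{z'}).
\end{equation}
The first inequality and \eqref{eq:sandwich} give $\cW_2^2(\mu^*_z,\gamma_0)\le2C_1/\lambda$, and hence the first bound. The second inequality gives the third bound, since $D:=\KL(\mu^*_z\|\mu^*_{z'})\le G/\beta$.

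It remains to prove $\cW_2^2(\mu^*_z,\mu^*_{z'})\le C\sqrt D$ for $\beta\le1$. Put $\iota=e^{-C_1/\beta}$. If $\sqrt D\le\iota$, this follows from \eqref{eq:T2}. Otherwise, write $\mu^*_z-\mu^*_{z'}=m(\nu_+-\nu_-)$ with mutually singular probability measures $\nu_\pm$. Pinsker's inequality gives $m\le\sqrt D$, and \eqref{eq:sandwich} gives $\nu_\pm\le m^{-1}e^{C_1/\beta}\gamma_0$. We leave the common mass in place and compare $\nu_\pm$ with $\gamma_0$:
\[
\cW_2^2(\mu^*_z,\mu^*_{z'})\le m\,\cW_2^2(\nu_+,\nu_-)\le\frac{8m}{\lambda}\Big(C_1+\beta\log\frac1m\Big).
\]
Since $m\log(1/m)\le m\log(1/\iota)+\iota$, the right side is at most $8(2C_1+\beta)\sqrt D/\lambda$.
\end{proof}

\section{Proofs of Section \ref{sec:minimax}}

\subsection{The lower bound for all learners}

We will use the following inequality. If $f$ and $g$ are nondecreasing and $l>0$, then writing the covariance with two independent copies of $\theta$ gives
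\begin{equation}\label{eq:cov}
\Cov(f(\theta),g(\theta))\ge(f(l)-f(-l))(g(l)-g(-l))\,\p(\theta\ge l)\,\p(\theta\le-l).
\end{equation}

\begin{proof}[{\bf Proof of Lemma \ref{lem:rbf}}]
Let $\phi(\vartheta)=e^{-\vartheta^2}$. Then $V_z(\theta)=\theta^2+\kappa\phi(\theta-x)$ with $\kappa\in[4,6]$. For $\beta>0$, the variational formula for entropy and Lemma \ref{lem:gap} give, for every set $E$ and every $l>0$,
\begin{equation}\label{eq:DV}
l\rho(E)\le\Gamma(\rho,z)+\beta\log\big(1+e^{l/\beta}\mu^*_z(E)\big).
\end{equation}

{\bf Step 1: The barrier}. The function $\theta^2+\kappa\phi(\theta)$ has minimum $1+\log\kappa$. On $J$, it exceeds this minimum by at least $\kappa e^{-1/4}-\log\kappa-3/4\ge0.97$. It differs from $V_z$ by at most $6a_0$. Hence $V_z-\min V_z\ge3/4$ on $J$, which proves the first claim for $\beta=0$. For $\beta>0$, the bound $V_z''\le14$ gives $\int e^{-(V_z-\min V_z)/\beta}\ge c\sqrt\beta$. Therefore $\mu^*_z(J)\le Ce^{-1/(2\beta)}$, and we apply \eqref{eq:DV} with $l=1/4$.

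{\bf Step 2: The shallower well}. By symmetry, let $x>0$, and put $E=(1/2,\infty)$. For $\theta\in E$,
\[
V_z(\theta)-V_z(2x-\theta)=4x(\theta-x)\ge x.
\]
Thus $V_z-\min V_z\ge x$ on $E$, and $\mu^*_z(E)\le e^{-x/\beta}$ when $\beta>0$. Lemma \ref{lem:gap} for $\beta=0$, or \eqref{eq:DV} with $l=x$, yields $x\rho(E)\le\Gamma(\rho,z)+\beta$. The second claim follows from $0\le\chi+1\le2\cdot\mathbf 1_{J\cup E}$.

{\bf Step 3: Sensitivity}. Let $0<\beta\le a_0$ and $|x|\le\beta$. In this step, moments are taken under $\theta\sim\mu^*_z$. The variable $\vartheta=\theta-x$ has density proportional to $\exp(-[\vartheta^2+\kappa\phi(\vartheta)+2x\vartheta]/\beta)$, and $\kappa=4+2\E\phi(\vartheta)$. The right side of this equation is smooth in $(\kappa,x)$ and nonincreasing in $\kappa$. By the implicit function theorem,
\[
\kappa'=-\frac{4\Cov(\phi(\vartheta),\vartheta)}{\beta+2\Var\phi(\vartheta)},\qquad
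\frac d{dx}\ang{\mu^*_z,\chi}=\E\chi'(\theta)-\frac1\beta\Cov\big(\chi(\theta),2\theta+\kappa'\phi(\vartheta)\big).
\]
The radius $R=|\vartheta|$ has density proportional to $e^{-w(R)/\beta}\cosh(2xR/\beta)$, where
\[
w(R)=R^2+\kappa\phi(R)-1-\log\kappa.
\]
On $[0,\infty)$, the function $w$ grows quadratically and has a single zero $R_0=\sqrt{\log\kappa}\in[1.1,1.4]$, at which $w''>0$. Hence $c(R-R_0)^2\le w(R)\le C(R-R_0)^2$, uniformly in $\kappa\in[4,6]$. Since the hyperbolic cosine lies in $[1,e^{2R}]$, Gaussian integration gives $\E(R-R_0)^2\le C\beta$.

The conditional mean $\E[\vartheta\mid R]=-R\tanh(2xR/\beta)$ is $2$-Lipschitz in $R$, and $\phi$ is $1$-Lipschitz. It follows that $|\Cov(\phi(\vartheta),\vartheta)|\le C\beta$ and $\Var\phi(\vartheta)\le C\beta$. Thus $|\kappa'|\le C$ and $|\Cov(\chi(\theta),\kappa'\phi(\vartheta))|\le C\sqrt\beta$.

For small $\beta$, we have $R\in[1,2]$ with probability at least $1/2$. Given such a radius, each sign of $\vartheta$ has probability at least $(1+e^8)^{-1}$. By \eqref{eq:cov} with $l=1/2$, $\Cov(\chi(\theta),\theta)\ge c$. The derivative is therefore at most $C-(2c-C\sqrt\beta)/\beta$, which proves the third claim.
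\end{proof}

A curve with square-integrable metric speed solves the continuity equation with a velocity field whose $L^2(\rho_t)$ norm is $|\dot\rho_t|$ \citep[Theorem 8.3.1]{AGS}. Consequently, if $f$ is smooth with compactly supported gradient, then $\ang{\rho_t,f}$ is absolutely continuous and
\begin{equation}\label{eq:speed}
\Big|\frac d{dt}\ang{\rho_t,f}\Big|\le\|\nabla f\|_{L^2(\rho_t)}\,|\dot\rho_t|\quad\text{for a.e. }t.
\end{equation}

\begin{proof}[{\bf Proof of Theorem \ref{thm:lower}}]
By scaling, let $\lambda=2$. When $\sigma$ depends only on the first coordinates, passing to the first marginal of $\rho_t$ increases neither the gap nor the speed. We may thus take $n=d=1$.

{\bf Step 1: Comparing two times}. For the instance under consideration, let $r=\liminf\cR_D(T)/T$, which we may assume finite. Choose $T_j\to\infty$ along which this limit is attained, and put $\av f=\limsup_jT_j^{-1}\E\int_0^{T_j}f_t\,dt$. If $p$ is absolutely continuous and $p^*$ is bounded, then for $h>0$,
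\[
|p^*_{t+h}-p^*_t|\le|p_{t+h}-p^*_{t+h}|+|p_t-p^*_t|+\int_t^{t+h}|\dot p_s|\,ds.
\]
Integration over $[0,T_j-h]$ gives
\begin{equation}\label{eq:pair}
\av|p^*_{t+h}-p^*_t|\le2\av|p-p^*|+h\av|\dot p|.
\end{equation}
No adaptedness is needed here or below.

Brownian motion modulo $2\pi$ converges in law to a uniform angle $\Theta$. For an independent standard Gaussian $\zeta$ and $u\in(0,1]$,
\begin{equation}\label{eq:sin}
\E|\sin(\Theta+\sqrt u\,\zeta)-\sin\Theta|=\frac4\pi\E|\sin(\sqrt u\,\zeta/2)|\ge c\sqrt u.
\end{equation}
Also, choosing $\sqrt u=\min\{1,c/(2B)\}$ shows that
\begin{equation}\label{eq:opt}
c\sqrt u\le A+Bu\ \text{ for all }u\in(0,1]\quad\Longrightarrow\quad A\ge c'\min\{1,1/B\}.
\end{equation}

In Steps 2 and 3, we use \eqref{eq:rbf} and \eqref{eq:stream} with $\beta\le1$, and set $p_t=\ang{\rho_t,\chi}$. Since $\chi'$ vanishes outside $J$, \eqref{eq:speed} and Lemma \ref{lem:rbf} (1) give
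\begin{equation}\label{eq:flux}
\av|\dot p|\le Cv\sqrt{\av\rho_t(J)}\le Cv\sqrt{r+e^{-1/(4\beta)}}.
\end{equation}

{\bf Step 2: The cube-root bound}. Take $p^*_t=-\sgn X_t$ and $h=a/\eps$. The left side of \eqref{eq:pair} is the universal constant $c_1=2\p(\sin\Theta\,\sin(\Theta+\zeta)<0)>0$. Let $\iota=c_1/8$. We have $\p(|\sin\Theta|\le\iota)\le\iota$, so Lemma \ref{lem:rbf} (2), used when $|X_t|>a\iota$, gives
\[
\av|p-p^*|\le2\iota+2\av\rho_t(J)+\frac{2(r+\beta)}{a\iota}.
\]
Since $\av\rho_t(J)\le C(r+\beta)$, inequality \eqref{eq:pair} becomes
\begin{equation}\label{eq:cube}
c\le\frac{r+\beta}{a}+\frac a\eps\av|\dot p|.
\end{equation}
By \eqref{eq:flux}, $r+\beta\ge c\min\{a,q/a^2\}$. With $a=a_0\min\{1,q^{1/3}\}$, we obtain
\begin{equation}\label{eq:LB1}
r\ge c_2\min\{1,q^{1/3}\}-\beta
\end{equation}
for a constant $c_2\in(0,1)$.

{\bf Step 3: The square-root and exponential bounds}. Let $0<\beta\le\beta_0$. Take $a=\beta$, $p^*_t=\ang{\mu^*_{Z_t},\chi}$ and $h=u\beta/\eps$ with $u\in(0,1]$. By Lemma \ref{lem:rbf} (3) and \eqref{eq:sin}, the left side of \eqref{eq:pair} is at least $c\sqrt u$. Pinsker's inequality and Lemma \ref{lem:gap} give $\av|p-p^*|\le\sqrt{2r/\beta}$. Therefore
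\[
c\sqrt u\le\sqrt{r/\beta}+u\beta\sqrt{(r+e^{-1/(4\beta)})/q}.
\]
By \eqref{eq:opt}, either $r\ge c\beta$ or $r(r+e^{-1/(4\beta)})\ge cq/\beta$. Hence
\begin{equation}\label{eq:LB2}
r\ge c\min\big\{\beta,\ \sqrt{q/\beta},\ qe^{1/(4\beta)}\big\}.
\end{equation}

{\bf Step 4: High temperature}. Let $\beta\ge\beta_0$. Take $\sigma=\tanh\theta$, $X_t=0$ and $Y_t=\sin(\sqrt\eps\,W_t)$. Put $\chi_\beta=\chi(\cdot/\sqrt\beta)$, $p_t=\ang{\rho_t,\chi_\beta}$ and $p^*_t=\ang{\mu^*_{Z_t},\chi_\beta}$. Implicit differentiation of $\kappa=2(\ang{\mu^*_z,\sigma}-y)$ gives $\kappa'=-2\beta/(\beta+2\Var\sigma)$, with moments under $\mu^*_z$. Thus
\[
\frac d{dy}\ang{\mu^*_z,\chi_\beta}=\frac{2\Cov(\chi_\beta,\sigma)}{\beta+2\Var\sigma}\ge\frac c\beta,
\]
where we used \eqref{eq:sandwich} and \eqref{eq:cov} with $l=\sqrt\beta/2$. Pinsker's inequality applies as before, and $\av|\dot p|\le Cv/\sqrt\beta$ by \eqref{eq:speed}. With $h=u/\eps$, inequality \eqref{eq:pair} reads $c\sqrt u\le\sqrt{\beta r}+u\sqrt{\beta/q}$. By \eqref{eq:opt},
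\begin{equation}\label{eq:LB3}
r\ge c\min\{1/\beta,\ q/\beta^2\}.
\end{equation}

{\bf Step 5: Choice of the instance}. If $\beta\ge\beta_0$, use \eqref{eq:LB3}. If $\beta<\beta_0$ and $\beta\le\frac{c_2}2\min\{1,q^{1/3}\}$, use \eqref{eq:LB1}. In the remaining case use \eqref{eq:LB2}, whose first entry then exceeds $\frac{c_2}2\min\{1,q^{1/3}\}$. Each choice depends only on $(q,\beta)$ and gives $r\ge c\Lambda_{1/4}(q,\beta)$.
\end{proof}

\subsection{A matching learner}

\begin{proof}[{\bf Proof of Theorem \ref{thm:upper}}]
Optimal plans can be selected measurably \citep[Corollary 5.22]{Villani}, so the retrain-and-transport learner is adapted.

{\bf Step 1: The loss in transit}. Let $(\varrho_u)_{u\in[0,1]}$ be the displacement interpolation from $\nu_{j-1}$ to $\nu_j$, and put $w_j=\cW_2^2(\nu_{j-1},\nu_j)$. The function $m(u)=\ang{\varrho_u,\sigma(x,\cdot)}$ satisfies $|m''|\le C_0w_j$. Hence $(m^2-2ym)''\ge-4C_0^2w_j$. The second moment is convex in $u$, and so is the entropy \citep{McCann}. Therefore
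\[
\Gamma(\varrho_u,z)\le(1-u)\Gamma(\nu_{j-1},z)+u\Gamma(\nu_j,z)+Cw_j.
\]
By Lemma \ref{lem:stale}, for $t\in[t_j,t_{j+1}]$,
\begin{equation}\label{eq:period}
\E\,\Gamma(\rho_t,Z_t)\le\Psi(t_{j+1})-\Psi(t_{j-1})+C\,\mathbf 1_{\{t\le t_j+\delta\}}\E w_j.
\end{equation}
The energy spent during this period is $w_j/\delta$.

{\bf Step 2: Averaging}. Put $g=\eps\tau/\bar\beta$ and $\bar q=q/\bar\beta^2$. By Lemma \ref{lem:stale}, the limit superior of the Ces\`aro averages of $\E\,\Gamma(\nu_{j-1},Z_{t_j})$ is at most $Cg$. Lemma \ref{lem:dist} and Jensen's inequality bound the corresponding limit for $\E w_j$ by any of
\[
w=L,\qquad w=L\sqrt{g/\beta}\quad(0<\beta\le1),\qquad w=Le^{L/\beta}g\quad(\beta>0),
\]
where $L\ge1$ depends only on $\lambda$ and $C_0$. Choose $\delta=\tau w\bar q/g^2$, which is allowed if $w\bar q\le g^2$. The energy per unit time is then at most $w/(\tau\delta)=v^2$. Summing \eqref{eq:period} gives
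\[
\limsup_{T\to\infty}\frac{\cR_D(T)}T\le C\Big(g+\frac{w\delta}{\tau}\Big)=C\Big(g+\frac{w^2\bar q}{g^2}\Big).
\]

{\bf Step 3: Choice of the period}. We choose $g$, and hence $\tau$, as follows.
\begin{itemize}
\item[(1)] If $\beta\le1$ and $q\le1$, take $w=L$ and $g=Lq^{1/3}$. Then $wq\le g^2$, and the regret per unit time is at most $Cq^{1/3}$.
\item[(2)] If $0<\beta\le1$ and $q\le1$, take $w=L\sqrt{g/\beta}$ and $g=L\sqrt{q/\beta}$. Then $wq/g^2=(q\beta)^{1/4}/\sqrt L\le1$ and $w^2q/g^2=g$. The regret per unit time is at most $C\sqrt{q/\beta}$.
\item[(3)] If $\beta>0$, take $w=Le^{L/\beta}g$ and $g=Le^{L/\beta}\bar q$. Then $\delta=\tau$, and the regret per unit time is at most $Ce^{2L/\beta}\bar q$.
\end{itemize}
The constant learner spends no energy and has regret at most $C/\bar\beta$ per unit time, by Lemma \ref{lem:stale}. The best of these choices gives the theorem.
\end{proof}

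\subsection{Comparison with the gradient flow}

\begin{proof}[{\bf Proof of Proposition \ref{prop:flow}}]
Let $Q_t=\|\nabla\frac{\delta F}{\delta\rho}(\rho_t,Z_t)\|^2_{L^2(\rho_t)}$, and let $\cA_t(\nu)$ be the It\^o drift of $F(\nu,Z_t)$ for a fixed measure $\nu$. We use the following facts from \citet[Theorem 3.5, Lemma 4.12, and the first identities in the proof of Theorem 4.13]{BHZ}. For every $\beta>0$, we have $|\dot\rho_t|^2\le Q_t$ and
\begin{gather*}
\frac d{dt}\E F(\rho_t,Z_t)=-\E Q_t+\E\cA_t(\rho_t),\\
\Big|\frac d{dt}\E F(\mu^*_{Z_t},Z_t)-\E\cA_t(\mu^*_{Z_t})\Big|\le C\eps\Big(\frac1\beta+\frac1{\beta^2}\Big).
\end{gather*}
For all sufficiently large $\beta$, their Lemma 4.11 gives $\Gamma(\rho_t,Z_t)\le CQ_t$.

The first claim follows from $\E|\cA_t(\rho_t)|\le C\eps$ and $F(\rho_T,Z_T)\ge F(\gamma_0,Z_0)-C$.

For the second claim, the derivatives of $F(\nu,z)$ in $z$ are polynomials in $y$ and in $\nu$-averages of bounded functions. Pinsker's inequality therefore gives
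\[
\E|\cA_t(\rho_t)-\cA_t(\mu^*_{Z_t})|\le C\eps\sqrt{\E\,\Gamma(\rho_t,Z_t)/\beta}\le\frac12\E Q_t+\frac{C\eps^2}\beta.
\]
Hence $\frac d{dt}\E\,\Gamma(\rho_t,Z_t)\le-\frac12\E Q_t+C(\eps+\eps^2)/\beta$. Integration bounds $\E\int_0^TQ_t\,dt$, which controls both the energy and the regret.

For the third claim, a neuron of either system satisfies $d\theta_t=b_t\,dt+\sqrt{2\beta}\,dB_t$ with
\[
b_t=-2\theta_t+2\kappa_t(\theta_t-X_t)e^{-(\theta_t-X_t)^2},\qquad\kappa_t\in[4,6].
\]
For $|\theta_t|\le1$, we have $b_t\sgn\theta_t\ge2(4/e-1)|\theta_t|-12a_0$. This is at least $-1/6$ on $J$, and at least $1/3$ when $1/2\le|\theta_t|\le1$. Put $A=(1+e^{1/(12\beta)})^{-1}$, and define an odd Lipschitz function by
\[
\psi(\theta)=
\begin{cases}
e^{\theta/(6\beta)}-1,&0\le\theta\le1/2,\\
A\big(e^{(1-\theta)/(3\beta)}-1\big),&1/2\le\theta\le1,\\
0,&\theta\ge1.
\end{cases}
\]
Then $\beta\psi'(\theta_t)+b_t\psi(\theta_t)\ge\frac16\mathbf 1_J(\theta_t)-\frac A3$ for almost every $t$. The It\^o--Tanaka formula, applied to a bounded primitive of $\psi$, gives $\av\rho_t(J)\le2A$. Here $\rho_t$ denotes the conditional law of the neuron. By It\^o's formula, $p_t=\ang{\rho_t,\chi}$ satisfies $|\dot p_t|\le C\rho_t(J)$. Inequality \eqref{eq:cube} did not use the budget, and with $a=a_0$ it now yields
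\[
c\le r+\beta+\eps^{-1}e^{-1/(12\beta)}.
\]
The last two terms are small under our conditions on $\beta$ and $\eps$.
\end{proof}

\section{Proofs of Section \ref{sec:exact}}

\begin{proof}[{\bf Proof of Lemma \ref{lem:tanh}}]
In the variable $m=\tanh(\theta-2)$, the penalty is $\varphi(m)=\frac\lambda2(2+\artanh m)^2$. It tends to infinity at $\pm1$, and
\[
\varphi''(m)=\lambda\,\frac{1+4m+2m\artanh m}{(1-m^2)^2}.
\]
The numerator is strictly convex, tends to infinity at $\pm1$, and is negative at $m=-1/2$. So it has exactly two simple zeros. Since $\varphi$ is not convex, some supporting line touches its graph at least twice. No contact point lies in the closed interval between the zeros, because $\varphi$ is strictly concave on at least one side of any such point. On each side of that interval, $\varphi''>0$ and there is at most one contact point. We take $-\kappa_0$ to be the slope of this line.
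\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thm:exact}}]
Time integrals are over $[0,T]$. Put
\[
\omega_t=\frac1{1+2k(M_t)}\in(0,1],\qquad j_t=\omega_t^{1/3}s_t^{4/3},\qquad I=\E\int j_t\,dt.
\]
Fix $\iota\in(0,1)$. The process $\alpha=(s^2/\omega)^{1/3}$ satisfies $s^2/\alpha=\omega\alpha^2=j$. It has a version that is progressive for the data filtration, since $s^2$ is the density of the quadratic variation of $Y$. By truncation and approximation, we may replace it by an adapted process $\alpha$, constant on each interval of a finite deterministic partition and bounded between two positive constants, such that
\begin{equation}\label{eq:alpha}
\E\int\big(|s^2/\alpha-j|+|\omega\alpha^2-j|\big)\,dt\le\iota.
\end{equation}
For a small parameter $\eta>0$, let $a_t=\eta\alpha_t$. In this proof, constants may depend on the instance, on $T$ and on $\iota$, but not on $\eta$ or on the learner.

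{\bf Step 1: A coordinate across the barrier}. Let $\mathsf d(\theta)$ be the distance from $\theta_-$ for the length element $\sqrt P\,|d\theta|$. It is locally Lipschitz, tends to infinity with $|\theta|$, and satisfies $|\nabla\mathsf d|\le\sqrt P$ and $\mathsf d(\theta_+)=S$. Truncate $\mathsf d$ slightly above $0$ and slightly below $S$. The gradient is then supported in a compact set on which $P>0$. After an affine rescaling and a mollification, we obtain a smooth function $f:\R^d\to[\sigma_-,\sigma_+]$ with compactly supported gradient, such that
\[
|\nabla f|\le(1+\iota)\frac\Delta S\sqrt P,\qquad f=\sigma_\pm\text{ on balls }B_\pm\text{ centered at }\theta_\pm.
\]
By Taylor's formula, we may shrink the balls until $(\sigma-\sigma_\pm)^2\le(2k(\sigma_\pm)+\iota)P$ on $B_\pm$. Let $B=B_-\cup B_+$.

Consider a learner with $\cK(T)\le K$ and finite regret. Set $p_t=\ang{\rho_t,f}$ and $D_t=M_t-p_t$. Split the gap \eqref{eq:twowell} as $\Gamma=\Gamma^{\rm in}+\Gamma^{\rm out}$, where $\Gamma^{\rm out}=\ang{\rho_t,P\mathbf 1_{B^c}}$. By \eqref{eq:speed},
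\begin{equation}\label{eq:MM}
|\dot p_t|\le(1+\iota)\frac\Delta S\sqrt{\Gamma^{\rm out}}\,|\dot\rho_t|.
\end{equation}
We have $\rho_t(B^c)\le C\Gamma$, $\rho_t(B_+)\le(p_t-\sigma_-)/\Delta$ and $\rho_t(B_-)\le(\sigma_+-p_t)/\Delta$. Two applications of the Cauchy--Schwarz inequality give
\begin{align*}
|D_t|&\le|\ang{\rho_t,\sigma}-M_t|+\sqrt{(2k(p_t)+\iota)\ang{\rho_t,P\mathbf 1_B}}+C\Gamma\\
&\le\sqrt{(1+2k(p_t)+\iota)\Gamma^{\rm in}}+C\Gamma.
\end{align*}
If $\Gamma\le1$, then $|k(p_t)-k(M_t)|\le C|D_t|\le C\sqrt\Gamma$, and so $\omega D^2\le(1+\iota)\Gamma^{\rm in}+C\Gamma^{3/2}$. This also holds if $\Gamma>1$, since $|D|\le\Delta$. As $\min\{\Gamma^{3/2},\eta^2\}\le\eta^{2/3}\Gamma$, we conclude that
\begin{equation}\label{eq:elastic}
\omega\min\{D^2,a^2\}\le(1+\iota)\Gamma^{\rm in}+C\eta^{2/3}\Gamma.
\end{equation}

{\bf Step 2: The lower bound}. Let $\varphi_a$ be the even function with $\varphi_a(0)=0$ and $\varphi_a''(u)=a^{-1}(1-u^2/a^2)_+$. Then $|\varphi_a'|\le2/3$. Since $p$ is adapted, we may apply It\^o's formula to $\varphi_a(D_t)$ on each partition interval. This gives
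\[
\E\int\frac{s^2}{a}\Big(1-\frac{D^2}{a^2}\Big)_+dt\le\frac43\E\int|\dot p|\,dt+C.
\]
After multiplication by $\eta^3$, the integrand on the left is $\eta^2s^2/\alpha-(s^2/\alpha^3)\min\{D^2,a^2\}$. By \eqref{eq:alpha},
\[
(I-2\iota)\eta^2\le\E\int\Big(\omega\min\{D^2,a^2\}+\frac43\eta^3|\dot p|\Big)dt+C\eta^3.
\]
By \eqref{eq:MM} and Young's inequality,
\[
\frac43\eta^3|\dot p|\le(1+\iota)\Big(\Gamma^{\rm out}+\frac{4\Delta^2}{9S^2}\eta^6|\dot\rho|^2\Big).
\]
Choose $\eta^4=3IS^2/(4\Delta^2K)$. Together with \eqref{eq:elastic}, these estimates yield
\[
(I-2\iota)\eta^2\le(1+\iota+C\eta^{2/3})\cR_D(T)+(1+\iota)\frac I3\eta^2+C\eta^3.
\]
Note that $\frac23I\eta^2\sqrt K=SI^{3/2}/(\sqrt3\Delta)$. Letting $K\to\infty$ and then $\iota\to0$ proves the lower bound.

{\bf Step 3: The band}. We now construct a learner, and use $p$ and $D=M-p$ for new processes. At the start of each partition interval, set $p=M$. During the interval, let $D$ be the Skorokhod reflection of the increment of $M$ in $[-a,a]$. Thus $p$ increases only when $D=a$ and decreases only when $D=-a$. It stays in $[\sigma_-,\sigma_+]$ because it only moves toward $M$. Its jumps at the partition times are $O(\eta)$.

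Let $L$ be the expected total variation of $p$. On each interval, $d(D^2)=2D\,dM-2a|dp|+s^2dt$. Dividing by $2a$ and using \eqref{eq:alpha}, we get
\begin{equation}\label{eq:L}
L\le\frac{I+\iota}{2\eta}+C.
\end{equation}
The function $u^4/12-a^2u^2/6$ has zero derivative at $u=\pm a$. It\^o's formula therefore gives $\E\int h\,s^2(D^2-a^2/3)\,dt=O(\eta^3)$ for every fixed, bounded, simple adapted process $h$. Since $s>0$ almost everywhere, the products $hs^2$ approximate $\omega$ in $L^1(dt\otimes d\p)$. As $|D^2-a^2/3|\le C\eta^2$, it follows that
\begin{equation}\label{eq:band}
\E\int\omega D^2dt=\frac13\E\int\omega a^2dt+o(\eta^2)\le\frac{I+\iota}3\eta^2+o(\eta^2).
\end{equation}

{\bf Step 4: Moving the neurons}. Choose a Lipschitz path $\pi:[0,1]\to\R^d$ from $\theta_-$ to $\theta_+$ such that
\[
A_1=\int_0^1P(\pi(u))\,du,\qquad A_2=\int_0^1|\pi'(u)|^2du\qquad\text{satisfy}\qquad A_1A_2\le(1+\iota)S^2.
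\]
To obtain it, parametrize a nearly minimizing path with speed proportional to $\sqrt{P+\iota'}$, for small $\iota'>0$. Set $\delta=2\Delta\eta^3/(3A_1)$.

Index the neurons by $\ell$, uniformly distributed on $[\sigma_-,\sigma_+]$. Neuron $\ell$ has the target state $\mathbf 1_{\{\ell<p_t\}}$. Its state $\zeta^\ell_t\in[0,1]$ starts at the target, and moves toward the current target at speed $1/\delta$ whenever the two differ. By Banach's indicatrix formula, almost every target switches finitely often, and the mean number of switches is at most $L/\Delta$. Each switch starts at most one monotone run through part of $[0,1]$. Writing $\E_\ell$ for the expectation over both the data and $\ell$, we have
\begin{equation}\label{eq:transit}
\E_\ell\int P(\pi(\zeta^\ell_t))\,dt\le\frac{\delta A_1L}\Delta,\qquad
\E_\ell\int\Big|\frac d{dt}\pi(\zeta^\ell_t)\Big|^2dt\le\frac{A_2L}{\delta\Delta}.
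\end{equation}

Extend all processes to negative times by their initial values, and put $\bar D_t=\delta^{-1}\int_{t-\delta}^t\omega_uD_u\,du$. Let $\xi$ be a smooth, compactly supported vector field with $\xi(\theta_\pm)=D^2P(\theta_\pm)^{-1}\nabla\sigma(\theta_\pm)$. The learner $\rho_t$ is the distribution, over $\ell$, of
\[
\theta^\ell_t=\pi(\zeta^\ell_t)+2\bar D_t\,\xi(\pi(\zeta^\ell_t)).
\]

{\bf Step 5: The upper bound}. Let $n_t$ and $n'_t$ be the oscillations of $p$ and $M$ on $[t-\delta,t]$. Doob's inequality gives $\E(n'_t)^2\le C\delta$. Moreover, $\E\int n_t\,dt\le\delta L\le C\eta^2$. From $n_t\le n'_t+C\eta$ we get $n_t^2\le(n'_t)^2+2C\eta n_t$, and so
\[
\E\int\big(n_t^2+(n'_t)^2\big)dt\le C\eta^3.
\]
The oscillation of $\omega D$ on $[t-\delta,t]$ is at most $C(n_t+n'_t)$. Hence
\begin{equation}\label{eq:smooth}
|\bar D|\le C\eta,\qquad\E\int|\bar D-\omega D|^2dt\le C\eta^3,\qquad\E\int\Big|\frac{d\bar D}{dt}\Big|^2dt\le C\eta^{-3}.
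\end{equation}
At time $t$, all but a fraction $n_t/\Delta$ of the neurons are in their target state. Taylor expansion at $\theta_\pm$, with $k(p_t)=k(M_t)+O(\eta)$, gives
\begin{align*}
\ang{\rho_t,\sigma}-M_t&=-D_t+2k(M_t)\bar D_t+O(\eta^2+n_t),\\
\ang{\rho_t,P}&\le\frac1\Delta\int_{\sigma_-}^{\sigma_+}P(\pi(\zeta^\ell_t))\,d\ell+2k(M_t)\bar D_t^2+C\eta n_t+o(\eta^2).
\end{align*}
We insert these in \eqref{eq:twowell}. By \eqref{eq:smooth}, replacing $\bar D$ by $\omega D$ changes the expected integral by $o(\eta^2)$. Since $(-D+2k\omega D)^2+2k\omega^2D^2=\omega D^2$, estimates \eqref{eq:L}, \eqref{eq:band} and \eqref{eq:transit} give
\[
\cR_D(T)\le\E\int\omega D^2dt+\frac{\delta A_1L}\Delta+o(\eta^2)\le\frac23(I+\iota)\eta^2+o(\eta^2).
\]
The squared metric speed is at most the mean of $|\dot\theta^\ell_t|^2$ over $\ell$. Therefore
\[
\sqrt{\cK(T)}\le(1+C\eta)\sqrt{\frac{A_2L}{\delta\Delta}}+C\eta^{-3/2}\le(1+\iota)\frac{S\sqrt{3(I+\iota)}}{2\Delta\eta^2}
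\]
for all small $\eta$. Given a large $K$, choose $\eta$ so that the right side equals $\sqrt K$. Then
\[
\sqrt K\,\cR_D(T)\le(1+\iota)\frac{S(I+\iota)^{3/2}}{\sqrt3\,\Delta}+o(1).
\]
Letting $K\to\infty$ and then $\iota\to0$ completes the proof.
\end{proof}

\end{document}
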